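# EXACT UNIFORM RATES OF THE KERNEL CONDITIONAL DISTRIBUTION ESTIMATOR FOR QUASI-ASSOCIATED FUNCTIONAL DATA WITH EXPONENTIALLY DECAYING COVARIANCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the kernel estimator of a conditional distribution function at a fixed point of a Hilbert space, for quasi-associated observations with exponentially decaying covariances. We assume Hölder conditions on the conditional distribution and on the small ball function $\phi$, a kernel bounded away from zero on its support, and a bound on joint small ball probabilities. Let $N=n\phi(h_K)$. For the stochastic error we prove an inequality of Dvoretzky–Kiefer–Wolfowitz type. Its leading constant is asymptotically sharp, and its remainder contains the factor $\log(e+N/\log n)$, whose order is optimal. For vanishing bandwidths we obtain the usual almost complete rate uniformly in the response, and its exact constant when $N/\log n\to\infty$. For regular bandwidths with $N/\log\log n\to\infty$ we obtain an exact law of the iterated logarithm. An example shows that some regularity of $\phi$ is needed even for consistency.

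**Keywords:** conditional distribution, small ball probability, quasi-associated data, law of the iterated logarithm.

## 1. Introduction

For independent observations with a functional covariate, Ferraty, Laksaci, and Vieu (2006) obtained almost complete rates for the kernel estimator of the conditional distribution. Large deviations of functional kernel estimators were studied by Cherfi (2011) and by Louani and Ould Maouloud (2011). For independent data with a real covariate, Horváth and Yandell (1988) proved a law of the iterated logarithm for the conditional empirical process.

Quasi-association was introduced by Bulinski and Suquet (2001) and carried to Hilbert spaces by Douge (2010). Under this dependence, Daoudi and Mechab (2019) studied the asymptotic normality of the conditional distribution estimator, and Bouzebda, Laksaci, and Mohammedi (2022) treated single index regression. Recent rates for mixing functional data are given by Matsuoka and Torrent (2026).

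The closest result to ours is Theorem 4.1 of Hamri, Dib, and Rabhi (2022). It states the almost complete rate $\sqrt{\log n/N}$ at one value of the response, with an unspecified constant, when $h_HN/\log^5n\to\infty$. The fifth power comes from the inequality of Kallabis and Neumann (2006). A Bernstein inequality with a factor $\log^2n$ in its linear term, such as that of Merlevède, Peligrad, and Rio (2009) for mixing sequences, leads to the same power. Even a factor $\log n$ would require $N\gtrsim\log^3n$.

We show that, under the assumptions of Section 3, the correct factor for this estimator is $\log(e+N/\log n)$. This removes the lower bounds on the bandwidths and gives exact constants, uniformly in the response. For regular bandwidths with $N/\log\log n\to\infty$, it also improves the almost sure rate of the stochastic error to $\sqrt{\log\log n/N}$. We use a Hölder condition on $\phi$ that Hamri et al. (2022) do not impose. Proposition 4.1 shows that their statement is false without some additional condition.

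## 2. The model

Let $Z_i=(X_i,Y_i)$ be identically distributed pairs in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable real Hilbert space with orthonormal basis $(e_k)$. Fix $x\in\mathcal H$ and put $R_i=\|X_i-x\|$ and $\phi(h)=\mathbb P(R_1\le h)$. The conditional distribution function $F^x$ of $Y_1$ given $X_1=x$ is estimated by
$$\hat F^x(y)=\frac{\sum_{i=1}^nK_iH_i(y)}{\sum_{i=1}^nK_i},\qquad K_i=K(R_i/h_K),\quad H_i(y)=H\Big(\frac{y-Y_i}{h_H}\Big),$$
with $0/0=0$. We allow $h_H=0$, which means $H_i(y)=\mathbf 1\{Y_i\le y\}$. The stochastic error is
$$\Delta_n=\sup_{y\in\mathbb R}|\hat F^x(y)-\bar F(y)|,\qquad \bar F(y)=\frac{\mathbb E[K_1H_1(y)]}{\mathbb EK_1}.$$
For $n\ge3$ write
$$N=n\phi(h_K),\qquad \nu=\frac{n(\mathbb EK_1)^2}{\mathbb EK_1^2},\qquad L=\log\Big(e+\frac N{\log n}\Big).$$
We call $\nu$ the effective sample size.

## 3. Assumptions

Put $Z_i^0=Y_i$ and $Z_i^k=\langle X_i,e_k\rangle$, and suppose that these variables are square integrable.

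**Definition 3.1.** The sequence $(Z_i)$ is quasi-associated if, for every $d\ge1$, all finite disjoint sets $I,J$, and all bounded functions $f,g$ of the coordinates $0,\dots,d$ that are Lipschitz for the $\ell^1$ norm,
$$|\mathrm{Cov}(f(Z_I),g(Z_J))|\le \mathrm{Lip}(f)\mathrm{Lip}(g)\sum_{i\in I,j\in J}\ \sum_{k,l\le d}|\mathrm{Cov}(Z_i^k,Z_j^l)|.$$

Let $\lambda_{ij}=\sum_{k,l\ge0}|\mathrm{Cov}(Z_i^k,Z_j^l)|$. Projecting and letting $d\to\infty$ gives the bound $\mathrm{Lip}(f)\mathrm{Lip}(g)\sum_{I\times J}\lambda_{ij}$ for bounded functions that are Lipschitz for the norm $\sum_i(\|x_i\|+|y_i|)$.

Below, $r_0\in(0,1]$ is fixed, and $c,C$ are positive constants whose values may change.

**(A1)** $\phi(0)=0$, $\phi(h)>0$ for $h>0$, and $\phi$ is Hölder continuous on $[0,r_0]$.

**(A2)** There are $b_1,b_2>0$ such that, for $x_1,x_2$ within distance $r_0$ of $x$ and all real $y_1,y_2$,
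$$|F^{x_1}(y_1)-F^{x_2}(y_2)|\le C(\|x_1-x_2\|^{b_1}+|y_1-y_2|^{b_2}).$$

**(A3)** $H$ is a distribution function with $\int|s|^{b_2}dH(s)<\infty$.

**(A4)** $K$ vanishes outside $[0,1]$. On $[0,1]$ it is Lipschitz and $0<c_K\le K\le1$.

**(A5)** $(Z_i)$ is quasi-associated, and $\lambda_{ij}\le Ce^{-\alpha|i-j|}$ for $i\ne j$ and some $\alpha>0$.

**(A6)** For some $\kappa\in(0,1]$ and all $h\le r_0$, $\ \sup_{i\ne j}\mathbb P(R_i\le h,R_j\le h)\le C\phi(h)^{1+\kappa}$.

The last assumption is used only for the law of the iterated logarithm.

**(A7)** $h_K$ is nonincreasing in $n$, and $n^{b_3}h_K$ and $n^{b_3}\phi(h_K)$ are nondecreasing for some $b_3>0$.

Assumptions (A2)–(A6) follow from (H2)–(H6) of Hamri et al. (2022), when (H2) is taken on the whole real line and $K$ is normalized. Their (H6) is the case $\kappa=1$. Assumption (A1) replaces the limit condition on $\phi(sh)/\phi(h)$ in their (H1). It holds with exponent $1/2$ for every nonconstant Gaussian covariate and every $x$ in its support, as one sees by conditioning on all principal components but one.

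We shall often use
$$c_KN\le\nu\le N,\qquad L^2\le4(1+N/\log n).\tag{1}$$

## 4. Main results

**Theorem 4.1.** Assume (A1)–(A6) and $h_K,h_H\to0$.

(i) With no further condition on the bandwidths,
$$\sup_{y\in\mathbb R}|\hat F^x(y)-F^x(y)|=O(h_K^{b_1}+h_H^{b_2})+O_{a.co}\Big(\sqrt{\frac{\log n}{n\phi(h_K)}}\Big).$$

(ii) If $N/\log n\to\infty$, then $\sum_n\mathbb P\big(\Delta_n>c\sqrt{\log n/(2\nu)}\big)$ converges for $c>1$ and diverges for $0<c<1$.

(iii) If (A7) holds and $N/\log\log n\to\infty$, then
$$\limsup_{n\to\infty}\sqrt{\frac{2\nu}{\log\log n}}\;\Delta_n=1\quad\text{almost surely.}$$

**Theorem 4.2.** Assume (A1)–(A6). For each $\varepsilon>0$ there are $h_0,C>0$ such that, for all $n\ge3$, $h_K\le h_0$, $h_H\ge0$ and $u>0$,
$$\mathbb P\Big(\Delta_n>(1+\varepsilon)\sqrt{\frac u{2\nu}}+C\frac{uL}\nu\Big)\le Ce^{-u}.\tag{2}$$
If $h_K,h_H\to0$ and $t=t_n>0$ satisfies $\nu t^2\to\infty$ and $tL\to0$, then
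$$\log\mathbb P(\Delta_n>t)\sim-2\nu t^2.\tag{3}$$

The exponent $2\nu t^2$ is that of the Dvoretzky–Kiefer–Wolfowitz inequality for $\nu$ independent observations (Massart, 1990).

**Proof of Theorems 4.1 and 4.2.** We use the decomposition $\hat F^x-F^x=(\hat F^x-\bar F)+(\bar F-F^x)$ and three lemmas, all under (A1)–(A6). Let $\Delta(m,r)$ be the stochastic error for sample size $m$ and bandwidths $h_K=r$, $h_H=0$.

**Lemma 4.1.** For each $\varepsilon>0$ there are $\delta,h_0,C>0$ with the following property. Let $n\ge3$, $h_K\le h_0$ and $u>0$. Outside an event of probability at most $Ce^{-u}$,
$$\Delta(m,r)\le(1+\varepsilon)\sqrt{u/(2\nu)}+CuL/\nu$$
for all $(m,r)$ such that $m/n$, $r/h_K$ and $\phi(r)/\phi(h_K)$ lie in $[1-\delta,1]$. The effective sample size of each such pair lies between $(1-\varepsilon)\nu$ and $(1+\varepsilon)\nu$.

**Lemma 4.2.** Let $h_K,h_H\to0$.

(a) If $\nu t^2\to\infty$ and $tL\to0$, then $\mathbb P(\Delta_n>t)\ge e^{-(2+o(1))\nu t^2}$.

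(b) If $N/\log\log n\to\infty$, the upper limit in Theorem 4.1(iii) is almost surely at least 1.

**Lemma 4.3.** For $h_K\le r_0$ we have $\Delta_n\le\Delta(n,h_K)$ and $\sup_y|\bar F(y)-F^x(y)|\le C(h_K^{b_1}+h_H^{b_2})$.

Lemmas 4.1 and 4.3 give (2). Taking $u=2\nu t^2/(1+2\varepsilon)^2$ gives the upper bound in (3), and Lemma 4.2(a) gives the lower bound.

For (i), if $N\le\log n$ then $\Delta_n\le1\le\sqrt{\log n/N}$. Otherwise take $u=2\log n$ in (2) and use (1). The bias is bounded by Lemma 4.3. For (ii), relation (3) shows that the general term of the series is $n^{-c^2+o(1)}$.

For (iii), let $n_k=\lfloor\theta^k\rfloor$ with $\theta>1$. Apply Lemma 4.1 with sample size $n_{k+1}$, bandwidth $h_{K,n_k}$ and $u=(1+\varepsilon)\log k$. If $\theta$ is close to 1 and $k$ is large, (A7) ensures that all pairs $(m,h_{K,m})$ with $n_k\le m\le n_{k+1}$ are covered. By (1), $uL^2/\nu\to0$, so the linear term is negligible. The Borel–Cantelli lemma bounds the upper limit by $(1+\varepsilon)^2$. Lemma 4.2(b) completes the proof. ∎

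The next result shows that $L$ has the right order.

**Theorem 4.3.** Let $\dim\mathcal H\ge2$ and $x=0$, and assume (A3) and (A4). There is a strictly stationary sequence satisfying (A1), (A2), (A5) and (A6), with $\kappa=1$, that has the following property. If $h_K,h_H\to0$, $N/\log n\to\infty$ and $1/L\le t\le1/4$, then for large $n$
$$\mathbb P(\Delta_n>t)\ge\exp(-CNt/L).$$

For this sequence, (3) therefore fails whenever $t\le1/4$ and $tL\to\infty$. Moreover, along any such bandwidths, $L$ cannot be replaced in (2) by some $L'=o(L)$. Indeed, we may suppose $L'\ge1$, and $u=c\nu/L'$ would then give $\mathbb P(\Delta_n>1/4)\le Ce^{-c\nu/L'}$, a contradiction.

**Proof of Theorem 4.3.** The construction rests on two lemmas.

**Lemma 4.4.** Let $V_i=(R_i',Y_i')\in[0,1]\times[-1,1]$ be strictly stationary. Suppose that, for finite disjoint $I,J$ and 1-Lipschitz $f,g$,
$$|\mathrm{Cov}(f(V_I),g(V_J))|\le\sum_{I\times J}r_{ij},\qquad r_{ij}=Ce^{-\alpha|i-j|}.\tag{4}$$
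Let $(B_i)$ be independent fair bits, independent of $(V_i)$. There is a strictly stationary sequence satisfying (A5) such that $(X_i,Y_i)=(R_i'e_2,Y_i')$ when $B_i=0$, and $\|X_i\|\ge2$ when $B_i=1$.

**Lemma 4.5.** Let $k\ge1$, $b=40k$ and $m_k=b2^k$. There is a random word $w\in\{0,1\}^{m_k}$ such that:

(a) $\mathbb P(w_i=1)=2^{-b}$ for every $i$;

(b) $\mathbb P(w_1=\dots=w_{b2^j}=1)\ge2^{-16b2^j/(j+7)}$ for $0\le j\le k$;

(c) if $I,J$ are at distance $d\ge1$ and $|f|,|g|\le1$, then $|\mathrm{Cov}(f(w_I),g(w_J))|\le12\cdot2^{-4k-d/24}$.

We also use a consequence of the Doob martingale decomposition. If $f,g$ are bounded functions of countably many independent inputs, then
$$|\mathrm{Cov}(f,g)|\le\sum_sc_s.\tag{5}$$
Here $c_s$ bounds the absolute covariance with respect to input $s$ when the other inputs are frozen, possibly at different values in $f$ and in $g$.

For every $k\ge1$, every $s\in\mathbb Z$ and each sign $\pm$, place an independent copy of the word of order $k$ on the sites $s+1,\dots,s+m_k$. Call a copy active at $i$ if its bit at site $i$ is 1. Let $\Lambda_i$ be the largest order active at $i$, or 0 if there is none. By (a), $\mathbb P(\Lambda_i\ge k)\le C2^{-30k}$.

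If exactly one copy of order $\Lambda_i$ is active at $i$, let $\sigma_i$ be its sign. Otherwise let $\sigma_i$ be an independent fair sign. With independent uniform variables $U_i,U_i'$ on $[0,1]$, put
$$V_i=(2^{-\Lambda_i}U_i,\ \sigma_iU_i').$$

Changing a bit at site $i$ changes only $V_i$, and by at most 3. In (5), a copy of order $k$ therefore contributes at most $108m_k^22^{-4k}\sum2^{-|i-j|/24}$, where the sum is over the pairs of $I\times J$ that it covers. Inputs attached to a single site contribute nothing. Each pair is covered by at most $2m_k$ copies of order $k$, and $\sum_km_k^32^{-4k}<\infty$. So (4) holds, and Lemma 4.4 provides $(Z_i)$.

By symmetry, the second coordinate of $V_i$ is uniform on $[-1,1]$ and independent of the first. This gives (A2). For $h\le1$, the function $\phi(h)=\frac12\mathbb E\min(1,2^{\Lambda_1}h)$ is Lipschitz and of order $h$. Joint small ball probabilities are at most $h^2\mathbb E4^{\Lambda_1}$. Thus (A1) and (A6) hold.

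Now take $k=\lceil\log_2n\rceil$ and $b=40k$, so that $2^{-k}\le h_K$ for large $n$. Let $w$ be the negative copy of order $k$ that starts at site 1, and put
$$T=\sum_{i=1}^nK_i\{H_i(0)-\bar F(0)-t\}.$$
Then $T\le n$, and $T>0$ implies $\Delta_n>t$.

Given $w$, the mean of the $i$th term depends only on $w_i$. If $w_i=1$, then with probability $1-o(1)$ no other copy of order at least $k$ is active at $i$. In that case $B_i=0$ implies $K_i\ge c_K$ and $Y_i=-U_i'$. Since $\bar F(0)\to1/2$, the conditional mean is at least $c_K/9$ for large $n$. The unconditional mean is $-t\mathbb EK_1$, so the mean given $w_i=0$ is at least $-2(t\phi(h_K)+2^{-b})$.

Let $j$ be the least integer with $b2^j\ge9(2Nt+3)/c_K$. Since $Nt/b\ge cN/(L\log n)\to\infty$, we have $b2^j\asymp Nt=o(n)$ and $cL\le j\le k$. On the event in (b), $\mathbb E[T\mid w]\ge1$, and hence $\mathbb P(T>0\mid w)\ge1/n$. It follows that
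$$-\log\mathbb P(\Delta_n>t)\le\log n+CNt/L.$$
Finally, $\log n\le N/L^2\le Nt/L$ for large $n$. ∎

**Proposition 4.1.** There are a stationary sequence, kernels and bandwidths that satisfy (H1)–(H7) of Hamri et al. (2022), but for which $\hat F^x(0)$ does not converge to $F^x(0)$ in probability.

**Proof.** Take $x=0$, $K=\mathbf 1_{[0,1]}$, and let $H$ be the normal distribution function. Let all $Y_i'$ and $J_i$ be independent, with $Y_i'$ uniform on $[-1,1]$ and $\mathbb P(J_i=k)=2^{-k}$ for $k\ge1$. Independently for each $k$, let $\sigma_i^k$ be the sign of a moving sum of $l_k$ independent standard normal variables. Choose $l_k$ so large that $\sigma_1^k=\dots=\sigma^k_{4^k}=1$ with probability at least $1/3$. Put $r_k=(k+1)^{-7}$ and
$$R_i'=r_k+\delta_k\sigma_i^k\,\mathrm{sign}(Y_i')\quad\text{on }\{J_i=k\},$$
where $0<\delta_k<(r_k-r_{k+1})/2$ and $\delta_k^2\le2^{-k}l_k^{-3}e^{-l_k}$.

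Each normal input changes at most $l_k$ consecutive $R_i'$, each by at most $2\delta_k$. So (5) gives (4), and we apply Lemma 4.4.

The variables $Y_i'$ and $R_i'$ are independent, so we may take $b_1=b_2=1$, and $F^x(0)=1/2$. We have $\phi(h)\asymp2^{-h^{-1/7}}$, so $\phi(sh)/\phi(h)\to0$ for $s<1$, which gives (H1). The event $\{R_i'\le h\}$ is contained in an event $\{J_i\ge k\}$ of at most twice its probability, which gives (H6).

For large $n$ take $h_K=r_k$ with $k=\lfloor\log_2(n/\log^{12}n)\rfloor$, and $h_H=(\log n)^{-13/2}$. Then $N\asymp\log^{12}n$, $(h_K+h_H)\sqrt N\to0$ and $\log^5n/(h_HN)\to0$, as (H7) requires.

With probability at least $1/3$, $\sigma_i^k=1$ for all $i\le n$. The ball then contains exactly the observations with $B_i=0$ and either $J_i>k$, or $J_i=k$ and $Y_i'<0$. Conditionally on this event, the law of large numbers gives $\hat F^x(0)\to2/3$ in probability. ∎

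## 5. Proof of technical lemmas

We begin with three auxiliary results. Write $S_I=\sum_{i\in I}\xi_i$. Call $\xi_i$ *local* if it equals $k(R_i)q(Y_i)$ plus a constant, where:

- for some $h\le r_0/2$, $k$ is $K(\cdot/h)$ or the indicator of an interval contained in $[0,h]$;
- $|q|\le1$, and $q$ is a constant plus a mixture of indicators of intervals.

These functions may depend on $i$.

**Lemma 5.1.** Under (A1)–(A5) there are $A\ge1$ and $a\in(0,1]$ such that, for local variables, finite sets with $d=\min J-\max I\ge1$, and 1-Lipschitz functions with $|f|,|g|\le1$,
$$|\mathrm{Cov}(f(S_I),g(S_J))|\le A(|I|+|J|)e^{-ad}.\tag{6}$$

**Proof.** We smooth the indicators, as in Doukhan and Louhichi (1999). Let $\gamma$ be the minimum of 1, $b_2$ and the Hölder exponent of $\phi$, and let $0<\delta\le r_0/2$.

If $k=K(\cdot/h)$ with $h\le\delta$, put $\tilde k=0$. In the other cases, extend $k$ linearly to zero over a length $\delta$ beyond the ends of its support. Put $\tilde q(y)=\delta^{-1}\int_0^\delta q(y+s)ds$. Then $\tilde k(R_i)\tilde q(Y_i)$ is a $C/\delta$-Lipschitz function of $Z_i$. By (A1) and (A2), it is within $C\delta^\gamma$ of $k(R_i)q(Y_i)$ in $L^1$.

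By (A5), the covariance is thus at most $C(|I|+|J|)\delta^\gamma+C\delta^{-2}e^{-\alpha d}$. Take $\delta=(r_0/2)e^{-\alpha d/3}$. ∎

Fix $A\ge1$ and $a,\beta\in(0,1]$. Call centred variables $\xi_1,\dots,\xi_n$ *$v$-admissible* if they satisfy (6) and
$$|\xi_i|\le1,\qquad\mathbb E\xi_i^2\le v,\qquad\mathbb E|\xi_i\xi_j|\le Av^{1+\beta}\quad(i\ne j).$$
A subfamily, relabelled in order, is again $v$-admissible.

**Lemma 5.2.** Let $S$ be the sum of a $v$-admissible family, let $U\ge\max(1,\log n)$, and put $\ell=\log(e+U/\log(1/v))$.

(a) For each $\varepsilon>0$ there are $v_0,C$, depending only on $\varepsilon,A,a,\beta$, such that for $v\le v_0$ and $0<u\le U$,
$$\mathbb P\big(|S|\ge(1+\varepsilon)\sqrt{2nvu}+C\ell u\big)\le Ce^{-u}.$$

(b) Consider a sequence of such families with $\mathbb E\xi_i^2=v$ for all $i$. If $v\to0$, $u\to\infty$, $u/U\to0$ and $\ell^2u/(nv)\to0$, then $\mathbb P(S\ge\sqrt{2nvu})\ge e^{-(1+o(1))u}$.

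**Proof.** We combine the Cantor-type blocks of Merlevède et al. (2009), the comparison of characteristic functions of Newman (1980), and averaging over a fractional cover as in Janson (2004). The Cantor construction is needed only between the scales $\log(1/v)$ and $U$, which explains the value of $\ell$.

*Step 1: the blocks.* Fix $\eta\in(0,1/6]$, and let $v\le1/e$ be small in terms of $\eta$. Put $b=\lceil2\log(1/v)/(a\eta)\rceil$. Let $r\ge1$ be the least integer with $a\eta2^rb\ge5U$. Then $r\le4\ell$.

Let $\mathcal T_0=\{1,\dots,b\}$. For $1\le k\le r$, let $\mathcal T_k$ consist of two copies of $\mathcal T_{k-1}$ separated by
$$g_k=\lceil\eta2^kb(r^{-1}+2^{-k/2})\rceil$$
empty sites. Repeat $\mathcal T_r$ periodically over $\mathbb Z$, with $\lceil\eta2^rb\rceil$ empty sites between copies. Summing the gaps shows that the resulting set $\mathcal T$ has density $\varrho\ge1/(1+6\eta)$.

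*Step 2: Laplace transforms.* Put $s_0=\beta a\eta/(12r)$. We claim that, if $|s|\le s_0$ and $I$ lies in a translate of $\mathcal T_r$,
$$\Big|\log\mathbb Ee^{sS_I}-\frac{s^2}2\sum_{i\in I}\mathbb E\xi_i^2\Big|\le\eta s^2|I|v.\tag{7}$$

First let $|I|\le b$, and expand $e^{sS_I}=\prod_{i\in I}(1+\zeta_i)$ with $\zeta_i=e^{s\xi_i}-1$. We have $|\zeta_i|\le2|s\xi_i|$ and $|\mathbb E\zeta_i-s^2\mathbb E\xi_i^2/2|\le|s|^3v$. Since $e^{2|s|b}\le v^{-\beta/2}$, the terms of degree at least two contribute at most
$$e^{2|s|b}\sum_{i<j}\mathbb E|\zeta_i\zeta_j|\le2Abv^{\beta/2}s^2|I|v.$$
Passing to the logarithm costs at most $(s^2|I|v)^2\le bv\,s^2|I|v$. For small $v$ this proves (7), with $\eta/2$ in place of $\eta$.

Next let $I$ lie in a translate of $\mathcal T_k$, and let $I',I''$ be its parts in the two halves. Put $q=2^kb$. On $[-q,q]$, the function $z\mapsto(e^{sz}-1)/(|s|qe^{|s|q})$ is 1-Lipschitz and bounded by 1. All the Laplace transforms are at least 1, so (6) gives
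$$|\log\mathbb Ee^{sS_I}-\log\mathbb Ee^{sS_{I'}}-\log\mathbb Ee^{sS_{I''}}|\le A|I|s^2q^2e^{2|s|q-ag_k}\le A|I|s^24^kb^2v^{2^{1+k/2}}.$$
Summed over all blocks of all levels, these errors are at most $Cs^2|I|b^2v^2\le\eta s^2|I|v/2$. This proves (7).

*Step 3: independent copies.* For a shift $\tau$, let $I_\tau=(\mathcal T+\tau)\cap[1,n]$. Split $S_{I_\tau}$ according to the copies of $\mathcal T_r$, and let $S_\tau^*$ be the sum of independent variables with the laws of these pieces. Telescoping and applying (6) to sines and cosines gives
$$|\mathbb Ee^{\mathrm i\omega S_{I_\tau}}-\mathbb Ee^{\mathrm i\omega S_\tau^*}|\le4An^2(1+\omega^2)e^{-5U}.$$

Suppose that $\chi$ and its first four derivatives are bounded by $Cn$ on $[-n-1,n+1]$. Multiply $\chi$ by a smooth cutoff that equals 1 on $[-n,n]$ and vanishes outside $[-n-1,n+1]$. The Fourier transform of the product is bounded by $Cn^2/(1+\omega^4)$. By inversion,
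$$|\mathbb E\chi(S_{I_\tau})-\mathbb E\chi(S_\tau^*)|\le Cn^4e^{-5U}\le Ce^{-U}.\tag{8}$$

*Step 4: proof of (a).* The average of $S_{I_\tau}$ over one period of shifts is $\varrho S$. For $z\ge0$ and $0<s\le s_0$, take the convex function $\chi(w)=\log(1+e^{s(w-\varrho z)})$. Jensen's inequality, (8) and (7) give
$$(\log2)\,\mathbb P(S\ge z)\le\max_\tau\mathbb E\chi(S_{I_\tau})\le e^{-s\varrho z+s^2V/2}+Ce^{-U},\qquad V=(1+2\eta)nv.$$
Choose $\varrho z=\sqrt{2Vu}+u/s_0$ and $s=\min(s_0,\sqrt{2u/V})$. The exponent is then at most $-u$. Apply the same argument to $-S$, and take $\eta$ small.

*Step 5: proof of (b).* Let $\eta\to0$ so slowly that Steps 1–3 apply and $\sqrt{u/(nv)}=o(s_0)$. Choose $\tau$ with $|I_\tau|\ge\varrho n$, and put $z=\sqrt{2nvu}$, which tends to infinity. By (7),
$$u^{-1}\log\mathbb Ee^{uyS_\tau^*/z}\to y^2/4\quad\text{for every real }y.$$
By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), this implies $\liminf u^{-1}\log\mathbb P(S_\tau^*>wz)\ge-w^2$ for each $w>0$. By (8), applied to a smooth step of width one, the same holds for $S_{I_\tau}$.

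The remaining sum has $o(n)$ terms. By (a), it is $o(z)$ outside an event of probability $Ce^{-4u}$. Let $w\downarrow1$. ∎

From now on put $h=h_K$, $p=\phi(h)$, $\beta=\kappa/(2+\kappa)$ and $U=14(N+\log n)$. For $v\le p\le1/e$ we have
$$\ell\le CL.\tag{9}$$
Indeed, if $N\le\sqrt n$ then $\log(1/v)\ge\frac12\log n$. If $N>\sqrt n$ then $\ell\le C\log n\le CL$.

A *box* is a product $Q=I\times E\times J$ of intervals in $\{1,\dots,n\}\times[0,h]\times\mathbb R$. Define
$$\mu(Q)=\frac{|I|}N\,\mathbb P(R_1\in E,Y_1\in J),\qquad W(Q)=\sum_{i\in I}\mathbf 1\{R_i\in E,Y_i\in J\}-N\mu(Q).$$
Then $\mu$ extends to a probability measure.

**Lemma 5.3.** Assume (A1)–(A6), let $h$ be small, and let $1\le u\le N$. Outside an event of probability at most $Ce^{-u}$, every box satisfies
$$|W(Q)|\le\Omega(\mu(Q)),\qquad\Omega(s)=C\big(s^{1/4}\sqrt{Nu}+\sqrt N+Lu\big).$$

**Proof.** Fix a box with $q=\mathbb P(R_1\in E,Y_1\in J)>0$, and put $v=\sqrt{pq}\in[q,p]$. By (A6), its centred indicators satisfy
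$$\mathbb E|\xi_i\xi_j|\le C\min(q,p^{1+\kappa})\le C(pq)^{(1+\kappa)/(2+\kappa)}=Cv^{1+\beta}.$$
Also $|I|v\le N\sqrt{\mu(Q)}$. Lemmas 5.1 and 5.2, with (9), give
$$\mathbb P\big(|W(Q)|>C\mu(Q)^{1/4}\sqrt{Nu'}+CLu'\big)\le Ce^{-u'},\qquad 0<u'\le U.\tag{10}$$
This is trivially true when $q=0$.

We now chain at the scales $M_j=2^{2^j}$, as in Talagrand (2005). Cut each coordinate into $M_j$ intervals, nested in $j$. For time, cut at the multiples of $n/M_j$. For the other two coordinates, use quantiles of the marginals of $\mu$, which have no atoms by (A1) and (A2). Let $\mathcal Q_j$ be the family of at most $M_j^6$ nonempty boxes built on this grid. The inner and outer grid approximations of any box differ in mass by at most $8/M_j$.

Let $j_0\ge0$ be least with $2^{j_0}\ge u$, and let $j_1\ge j_0$ be least with $M_{j_1}\ge N$. Then $2^{j_1}\le2\max(u,\log_2N)$. Apply (10) with $u'=7\cdot2^j\le U$ to all boxes of $\mathcal Q_j$, for $j_0\le j\le j_1$. The total exceptional probability is at most $Ce^{-u}$.

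Let $Q\in\mathcal Q_{j_1}$, with inner approximations $Q_{j_0}\subset\dots\subset Q_{j_1}=Q$. Each difference $Q_j\setminus Q_{j-1}$ is a disjoint union of at most six boxes of $\mathcal Q_j$, of mass at most $8/M_{j-1}$. Hence
$$|W(Q)|\le C\mu(Q)^{1/4}\sqrt{Nu}+C\sqrt N\sum_{j\ge1}2^{j/2}M_{j-1}^{-1/4}+CL(u+\log N).$$
The series converges, and $L\log N\le C\sqrt N$.

Finally, enclose an arbitrary box between its two approximations at level $j_1$. This costs at most $8N/M_{j_1}\le8$. The extra mass is absorbed in the term $C\sqrt N$, because $M_{j_1}^{-1/4}\sqrt u\le C$. ∎

When the bound of Lemma 5.3 holds, integration by parts gives, for every box and every Lipschitz function $k$ on $E$,
$$\Big|\sum_{i\in I}\big(k(R_i)\mathbf 1_E(R_i)\mathbf 1_J(Y_i)-\mathbb E[k(R_i)\mathbf 1_E(R_i)\mathbf 1_J(Y_i)]\big)\Big|\le\Big(\sup_E|k|+\int_E|k'|\Big)\Omega(\mu(Q)).\tag{11}$$

**Proof of Lemma 4.1.** Let $\varepsilon\le1/2$. We may assume $u\ge u_0$ and $uL\le c_0N$, for any fixed large $u_0$ and small $c_0$. In the other cases the bound is trivial after increasing $C$, because $\Delta(m,r)\le1$.

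Let $G_r$ denote $\bar F$ for the bandwidths $(r,0)$. Let $T_{m,r}(y)$ be the sum $\sum_{i\le m}K(R_i/r)\mathbf 1\{Y_i\le y\}$ minus its mean. Put
$$S_{m,r}(y)=T_{m,r}(y)-G_r(y)T_{m,r}(\infty),\qquad D_{m,r}=\sum_{i\le m}K(R_i/r).$$
When $D_{m,r}>0$, we have $\Delta(m,r)=\sup_y|S_{m,r}(y)|/D_{m,r}$.

Choose a grid of $\lceil1/\delta\rceil+1$ points, including $\pm\infty$, that cuts the response axis into intervals of $\mu$-mass at most $\delta$. At a grid point $y'$, the summands $\xi_i=K_i(\mathbf 1\{Y_i\le y'\}-G_h(y'))$ of $S_{n,h}(y')$ satisfy
$$\mathbb E\xi_i^2=\mathbb E\big[K_1^2\{F^{X_1}(y')(1-2G_h(y'))+G_h(y')^2\}\big]\le(\tfrac14+Ch^{b_1})\,\mathbb EK_1^2.$$
For small $h$, (A6) and Lemma 5.1 show that they are admissible with $v=(1+\varepsilon)\mathbb EK_1^2/4\asymp p$. So, outside an event of probability $Ce^{-u}$,
$$\max_{y'}|S_{n,h}(y')|\le(1+\varepsilon)^2\sqrt{n\mathbb EK_1^2\,u/2}+CLu.\tag{12}$$

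Suppose also that (11) holds, and let $y'$ be a grid point adjacent to $y$. The difference $T_{m,r}(y)-T_{n,h}(y')$ splits into four terms. Three of them come from the indices in $(m,n]$, the responses between $y'$ and $y$, and the radii in $(r,h]$. Each of these is at most $C\Omega(\delta)$. The fourth has weight $k(s)=K(s/r)-K(s/h)$ on $[0,r]$. For this weight, $\sup|k|+\int|k'|$ depends only on $r/h$ and tends to 0 as $r/h\to1$, since dilation is continuous in $L^1$.

Moreover, $|G_r(y)-G_h(y')|\le C(\delta+h^{b_1})$ and $|T_{n,h}(\infty)|\le C\Omega(1)$. For small $\delta,h_0$ and large $u_0$ it follows that
$$|S_{m,r}(y)-S_{n,h}(y')|\le\varepsilon\sqrt{Nu}+CLu.\tag{13}$$

By (A4), $|\mathbb EK^j(R_1/r)-\mathbb EK_1^j|\le C\delta p$ for $j=1,2$. This proves the claim on effective sample sizes. Together with (11), it also gives $D_{m,r}\ge(1-\varepsilon)n\mathbb EK_1$ when $\delta$ and $c_0$ are small. Add (12) and (13), divide by this bound, and rename $\varepsilon$. ∎

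**Proof of Lemma 4.2.** Choose $y_0$ with $F^x(y_0)=1/2$. Put $\xi_i=K_i(H_i(y_0)-\bar F(y_0))$, $S=\sum_{i\le n}\xi_i$ and $D=\sum_{i\le n}K_i$. If $S>0$, then $\Delta_n\ge S/D$.

By (A2) and (A3), $\bar F(y_0)\to1/2$, and on $\{R_1\le h\}$
$$\mathbb E\big[\,|H_1(y_0)-\mathbf 1\{Y_1\le y_0\}|\;\big|\;X_1\big]\le Ch_H^{b_2}.$$
Hence $v=\mathbb E\xi_1^2\sim\mathbb EK_1^2/4$. The $\xi_i$ are local, by (14) below, and so they are $v$-admissible.

(a) Take $u=2(1+\varepsilon)^4\nu t^2$, so that $\sqrt{2nvu}\sim(1+\varepsilon)^2t\,n\mathbb EK_1$. Since $tL\to0$, Lemma 5.2(b) applies. By (11), $\mathbb P(D>(1+\varepsilon)n\mathbb EK_1)\le Ce^{-2u}$ for large $n$. Therefore $\mathbb P(\Delta_n>t)\ge e^{-(1+o(1))u}$. Let $\varepsilon\downarrow0$.

(b) Let $n_k=\theta^k$, where the integer $\theta$ is large in terms of $\varepsilon$. At $n=n_k$, put $z_k=\sqrt{2n_kv\log k}$. Split $S$ into the sum $S_k'$ over $i\le2n_{k-1}$ and the remainder $S_k''$. By (1), $L^2\log k/N\to0$.

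Apply Lemma 5.2(a) and (11) with $u=2\log k$. Almost surely, for large $k$, we get $|S_k'|\le\varepsilon z_k$ and $D\le(1+\varepsilon)n_k\mathbb EK_1$. Lemma 5.2(b) gives $\mathbb P(S_k''\ge(1-\varepsilon)z_k)\ge1/k$ for large $k$.

Put $\chi_k=\min\{1,(S_k''-(1-\varepsilon)z_k+1)_+\}$. Then $\sum_k\mathbb E\chi_k=\infty$. For large $k<l$, Lemma 5.1 gives $|\mathrm{Cov}(\chi_k,\chi_l)|\le An_le^{-an_{l-1}}$, which is summable over all pairs. By Chebyshev's inequality, $\sum_k\chi_k=\infty$ almost surely. Thus $S\ge(1-3\varepsilon)z_k$ for infinitely many $k$. Since $z_k/(n_k\mathbb EK_1)\sim\sqrt{\log\log n_k/(2\nu)}$, the claim follows. ∎

**Proof of Lemma 4.3.** We have
$$H_i(y)=\int\mathbf 1\{Y_i\le y-h_Hs\}\,dH(s).\tag{14}$$
So $\hat F^x-\bar F$ is a mixture of translates of the same difference for $h_H=0$. This gives the first claim. For the second, condition (14) on $X_i$ and apply (A2) and (A3). ∎

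**Proof of Lemma 4.4.** Let $M=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. Independently of $(B,V)$, take a stationary centred Gaussian sequence $\Gamma_i\in\mathbb R^2$ with $\mathrm{Cov}(\Gamma_i,\Gamma_j)=4r_{ij}M$ for $i\ne j$. It exists by diagonal dominance if $\mathrm{Var}(\Gamma_i)$ is a large multiple of the identity. When $B_i=1$, put $Y_i=\Gamma_i^1$ and $X_i=\Gamma_i^2e_1+2e_2$.

Let $f,g$ be 1-Lipschitz. By mollification we may suppose them smooth. A centred Gaussian vector $\Gamma$ with covariance $\Sigma$ and independent copy $\Gamma'$ satisfies
$$\mathrm{Cov}(f(\Gamma),g(\Gamma))=\int_0^1\mathbb E\big\langle\nabla f(\Gamma),\Sigma\nabla g(s\Gamma+\sqrt{1-s^2}\,\Gamma')\big\rangle ds$$
(Houdré, Pérez-Abreu, and Surgailis, 1998). Also $|\langle z,Mz'\rangle|\le2$ when $\|z\|_\infty,\|z'\|_\infty\le1$, which is the elementary inequality of Clauser, Horne, Shimony, and Holt (1969).

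So the conditional covariance of $f(Z_I)$ and $g(Z_J)$ given $(B,V)$ is at most $8\sum_{I\times J}B_iB_jr_{ij}$ in absolute value, and this bound has mean $2\sum r_{ij}$. Since $B_I$ and $B_J$ are independent, the covariance of the two conditional means equals $\mathrm{Cov}(\mathbb E[f\mid V],\mathbb E[g\mid V])$, to which (4) applies. In total,
$$|\mathrm{Cov}(f(Z_I),g(Z_J))|\le3\sum_{I\times J}r_{ij}.$$
In particular $\lambda_{ij}\le27r_{ij}$.

On the other hand, three of the four covariances between $(Z_i^0,Z_i^1)$ and $(Z_j^0,Z_j^1)$ have absolute value exactly $r_{ij}$. Hence Definition 3.1 holds for every $d\ge1$. ∎

**Proof of Lemma 4.5.** We use nested parity checks, as in codes with hierarchical locality (Sasidharan, Agarwal, and Kumar, 2015), and the second moment argument of the leftover hash lemma (Impagliazzo, Levin, and Luby, 1989).

*Dimensions.* Put $\rho_0=1$, $d_j=\lfloor2\rho_{j-1}/(j+7)\rfloor$ and $\rho_j=2\rho_{j-1}-d_j$. The sequence $\rho_j$ increases. The quantity $\rho_j(j+7)/2^j$ starts at 7 and has increments in $[0,(j+7)2^{-j}]$. Hence
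$$\frac{7\cdot2^j}{j+7}\le\rho_j\le\frac{16\cdot2^j}{j+7}.$$
We have $d_i\le\rho_i/(i+6)$, and these bounds grow by a factor at least $3/2$ at each step. Thus $\sum_{i\le j}d_i<3\rho_j/(j+6)$.

For $j\ge1$ put $j'=j-\lfloor\log_2((j+6)/3)\rfloor$, which lies in $[0,j-1]$. Since $\rho_{j'}\ge2^{j'-j}\rho_j$, we get
$$\rho_{j'}\ge1+\sum_{i\le j}d_i,\qquad2^{j'}\le\rho_j.\tag{15}$$

*Codes.* Let the alphabet be $\mathcal A=\mathbb F_2^b$. The *pattern* of a word records which of its letters are zero. Starting from $\mathcal C_0=\mathcal A$, we construct for $1\le j\le k$ an $\mathbb F_2$-subspace $\mathcal C_j$ of $\mathcal V=\mathcal C_{j-1}\times\mathcal C_{j-1}$, of dimension $b\rho_j$, with two properties.

- **(P1)** Uniform words of $\mathcal C_j$ and of $\mathcal V$ have the same law outside any one dyadic interval of length $2^{j'}$.
- **(P2)** The laws of their patterns are at $\ell^1$ distance at most $4\cdot2^{-b\rho_j/4}$.

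Let $\Phi:\mathcal V\to\mathcal A^{d_j}$ be a uniformly random linear map. Consider a dyadic interval of length $2^{j'}$, and the subspace $\mathcal V'$ of words of $\mathcal V$ supported in it. This subspace is obtained from $\mathcal C_{j'}$ by imposing $bd_i$ linear equations at each level $j'<i<j$. By (15), its dimension is at least $b(d_j+1)$. So $\Phi$ fails to map $\mathcal V'$ onto $\mathcal A^{d_j}$ with probability at most $2^{-b}$.

With probability at least $1-2^{k-b}>1/2$, there is no failure for any such interval. Then $\ker\Phi$ has dimension $b\rho_j$, and $\mathcal V=\ker\Phi+\mathcal V'$ for each interval. This gives (P1) for $\ker\Phi$.

For distinct nonzero words $z$, the events $\{\Phi z=0\}$ are pairwise independent. Summing over the at most $2^{2^j}$ pattern classes $E\subset\mathcal V$ and using the Cauchy–Schwarz inequality, we obtain
$$\mathbb E\sum_E\frac{\big|2^{bd_j}|E\cap\ker\Phi|-|E|\big|}{|\mathcal V|}\le2^{-b\rho_j}+2^{(2^j-b\rho_j)/2}\le2\cdot2^{-b\rho_j/4}.$$
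The first term in the middle accounts for the zero word. By Markov's inequality, some $\Phi$ gives both (P1) and (P2). Fix it, and put $\mathcal C_j=\ker\Phi$.

*The word.* Let $z$ be uniform on $\mathcal C_k$, and put $w_i=\mathbf 1\{z_{\lceil i/b\rceil}=0\}$. By (P1) and induction, each letter is uniform on $\mathcal A$. This gives (a). The first $2^j$ letters are uniform on a subspace of $\mathcal C_j$, so they all vanish with probability at least $2^{-b\rho_j}$. This gives (b).

For (c), if $d<3b$, the absolute covariance is at most $4\mathbb P(w\ne0)\le4\cdot2^{k-b}$.

If $d\ge3b$, let $j_0\le k$ be largest with $3b\rho_{j_0}\le d$. The sets $I',J'$ of letter positions corresponding to $I,J$ are at distance at least $3\rho_{j_0}$. Suppose that a dyadic interval of level $1\le j\le j_0$ meets both. It then contains $2\rho_j$ consecutive positions outside $I'\cup J'$. By (15), these include a dyadic interval of length $2^{j'}$, so (P1) allows us to remove the level $j$ equations there. By induction, $z_{I'}$ and $z_{J'}$ are independent under the uniform law on $\mathcal C_{j_0}^{2^{k-j_0}}$.

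By (P2), the pattern law for this product differs from the true one in $\ell^1$ by at most
$$\sum_{j>j_0}2^{k-j}\cdot4\cdot2^{-b\rho_j/4}\le4\cdot2^{k-d/12}.$$
The covariance changes by at most three times this amount.

In both cases the absolute covariance is at most $12\cdot2^{k-\max(d,3b)/12}\le12\cdot2^{-4k-d/24}$. ∎

## 6. Conclusion

Under (A1)–(A6) and with vanishing bandwidths, the uniform stochastic error of the estimator has the deviation exponent $2\nu t^2$ of an independent sample throughout the range $\nu^{-1/2}\ll t\ll1/L$. The upper end of this range is optimal in order for the class. The exact almost complete constant follows when $n\phi(h_K)/\log n\to\infty$. Under (A7), the exact law of the iterated logarithm holds when $n\phi(h_K)/\log\log n\to\infty$. Some regularity of the small ball function is necessary, but we do not claim that (A1) is the weakest possible condition.
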